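# A Short Proof of the Look-ahead Approximation Theorem for Zero-sum, Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the look-ahead approximation theorem of Savagaonkar, Givan, and Chong. The theorem concerns a player who acts by solving a sampled estimate of the Q-function of a base policy. It says that the player loses little at any state and, up to an error term, moves closer to the equilibrium value by the discount factor. We obtain both guarantees from one scalar inequality, $D\le c+\gamma D$, without iterating an operator or proving that anything converges. The argument also halves the contribution of the failure probability and removes the assumption that the estimates are bounded.

**Keywords:** zero-sum Markov games, look-ahead, policy rollout, approximate policy improvement

## 1. Introduction

Markov games (Shapley, 1953) model sequential decisions made by competing controllers. When the state space is too large for the game to be solved, a player can still try to improve on a base policy online. The player estimates that policy's Q-function at the current state by sampling, and acts optimally in the resulting matrix game.

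Savagaonkar, Givan, and Chong (n.d.), hereafter SGC, analyzed this procedure. Their main result, Theorem 12, bounds the loss at each state relative to the base policy and gives an approximate contraction in the sup norm. They apply it to policy rollout and to sparse sampling. Their proof builds on Patek and Bertsekas (1999) and follows the sampling error along an infinite sequence of value functions.

Several related bounds are known. Singh and Yee (1994) treat look-ahead with an approximation of the optimal value function of a Markov decision process (MDP). For games, Chang and Marcus (2001) study receding-horizon control and rollout, Lagoudakis and Parr (2002) give bounds in terms of the Bellman residual, and Perolat et al. (2015) analyze error propagation in $L_p$ norms.

The shortest earlier route we know to guarantees like those of SGC is the textbook analysis of approximate policy iteration (Bertsekas and Tsitsiklis, 1996, Section 6.2.2; Bertsekas, 2022, Section 2.4.1). It first shows that the new policy is not much worse than the old one, and then feeds this into a second estimate to obtain contraction. The same two-stage pattern appears in recent work (e.g., Nanda and Chen, 2026, Appendix C.4).

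In this paper, we use a single stage. We measure the new policy against the value of the *exact look-ahead game*, and let $D$ be its largest shortfall. That value dominates the security level of the base policy, so $D$ also bounds the shortfall against the base policy at the next state. Hence $D\le c+\gamma D$, where $c$ is the cost of sampling at one step, and both guarantees follow. We compare the proofs in Section 3.3.

## 2. Definitions, Notation, and Background

We use the model of SGC. The state space $\mathbb X$ is countable, and the action sets $\mathbb A$ and $\mathbb B$ are finite. When players A and B choose actions $a$ and $b$ in state $x$, B pays A the reward $R(x,a,b)$, and the game moves to a random state $\boldsymbol f(x,a,b)$. The discount factor is $\gamma\in[0,1)$. We assume $|R|\le R_{\max}$ for some $R_{\max}>0$, and put $V_{\max}=R_{\max}/(1-\gamma)$. Bold symbols are random, inequalities between functions are pointwise, and $|\cdot|_\infty$ is the sup norm.

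A *policy* $\sigma=\langle\sigma_0,\sigma_1,\dots\rangle$ is a sequence of maps from states to action distributions. Write $\sigma^+=\langle\sigma_1,\sigma_2,\dots\rangle$. The policy is *stationary* if $\sigma^+=\sigma$, in which case we write $\sigma(x)$ for $\sigma_0(x)$.

Let $V_{\sigma,\tau}(x)$ be the expected discounted reward from $x$ when A plays $\sigma$ and B plays $\tau$. The *security level* of $\sigma$ is $V^s_\sigma=\inf_\tau V_{\sigma,\tau}$. A *best response* to $\sigma$ is a policy $\tau$ that attains this infimum at every state, and best responses for A are defined symmetrically. As in SGC, $V^*$ denotes the value of a *Nash equilibrium*, that is, of a pair $\langle\sigma^*,\tau^*\rangle$ of mutual best responses. Thus $V^s_\sigma\le V_{\sigma,\tau^*}\le V^*$ for every $\sigma$. All these functions are bounded in absolute value by $V_{\max}$.

For a matrix $M$ indexed by $\mathbb A\times\mathbb B$, a distribution written in place of an action denotes an average, as in $M(z,b)=\sum_a z(a)M(a,b)$. Let
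$$\mathrm{NashVal}(M)=\max_z\min_b M(z,b),$$
and let $\mathrm{Nash}_A(M)$ be any measurable choice of a maximizing distribution $z$. For bounded $U:\mathbb X\to\mathbb R$, define
$$Q_U(x,a,b)=R(x,a,b)+\gamma E\,U(\boldsymbol f(x,a,b)),\qquad (TU)(x)=\mathrm{NashVal}(Q_U(x,\cdot,\cdot)).$$
We abbreviate $Q_{V_{\sigma,\tau}}$ to $Q_{\sigma,\tau}$. Averages, minima, and maxima preserve order and commute with adding a constant. So, for any real $r$,
$$U\le U'+r\quad\text{implies}\quad Q_U\le Q_{U'}+\gamma r\ \text{ and }\ TU\le TU'+\gamma r. \tag{1}$$

The only other background we need consists of one-sided forms of the standard Bellman equations. Appendix A derives them from the definitions in a few lines.

**Proposition 1**

*(a) If $\sigma$ is stationary and $U=V^s_\sigma$, then $U(x)\ge\min_b Q_U(x,\sigma(x),b)$ for all $x$.*

*(b) If $U=V^*$, or if $U=V_{\sigma,\tau}$ with $\sigma$ stationary and $\tau$ a best response to $\sigma$, then $U\le TU$.*

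## 3. The Approximation Result

### 3.1 Look-ahead with a Sampled Q-function

A sampling algorithm is described by the distribution $F$ of the random function $\boldsymbol Q:\mathbb X\times\mathbb A\times\mathbb B\to\mathbb R$ that it produces. Drawing and solving a fresh matrix at every step gives the following policy (SGC, Definition 11).

**Definition 2** *The stationary policy $\mathrm{lookahead}_A(F)$ assigns to state $x$ the action distribution $E\,\mathrm{Nash}_A(\boldsymbol Q(x,\cdot,\cdot))$, where $\boldsymbol Q\sim F$.*

### 3.2 The Theorem and Its Proof

**Theorem 3** *Let $\pi^B$ be a best response to a stationary policy $\pi^A$, and let $\epsilon>0$ and $\delta\ge0$. Suppose that $\boldsymbol Q\sim F$ satisfies, for each $x\in\mathbb X$,*
$$P\Big[\,\big|\boldsymbol Q(x,\cdot,\cdot)-Q_{\pi^A,\pi^B}(x,\cdot,\cdot)\big|_\infty<\epsilon\,\Big]\ge1-\delta. \tag{2}$$
*Put $\tilde\pi^A=\mathrm{lookahead}_A(F)$ and $c=2(\epsilon+\delta V_{\max})$. Then, for every $x\in\mathbb X$,*
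$$V^s_{\pi^A}(x)-V^s_{\tilde\pi^A}(x)<\frac{c}{1-\gamma}, \tag{3}$$
$$V^*(x)-V^s_{\tilde\pi^A}(x)<\gamma\,|V^*-V^s_{\pi^A}|_\infty+\frac{c}{1-\gamma}. \tag{4}$$

**Proof.** Write $V=V^s_{\pi^A}$ and $W=V^s_{\tilde\pi^A}$, so that $Q_{\pi^A,\pi^B}=Q_V$. Fix $x$ and $b$, and let $\boldsymbol z=\mathrm{Nash}_A(\boldsymbol Q(x,\cdot,\cdot))$. On the event in (2),
$$Q_V(x,\boldsymbol z,b)>\boldsymbol Q(x,\boldsymbol z,b)-\epsilon\ge\mathrm{NashVal}(\boldsymbol Q(x,\cdot,\cdot))-\epsilon\ge(TV)(x)-2\epsilon .$$
Off that event, $Q_V(x,\boldsymbol z,b)\ge(TV)(x)-2V_{\max}$, because $|Q_V|\le V_{\max}$. Since $E\boldsymbol z=\tilde\pi^A(x)$, taking expectations gives
$$Q_V(x,\tilde\pi^A(x),b)>(TV)(x)-c. \tag{5}$$

Let $D=\sup_x\,[(TV)(x)-W(x)]$, which is finite. By Proposition 1(b), $V\le TV\le W+D$. Applying Proposition 1(a), (1), and (5) in turn, we get
$$W(x)\ \ge\ \min_b Q_W(x,\tilde\pi^A(x),b)\ \ge\ \min_b Q_V(x,\tilde\pi^A(x),b)-\gamma D\ >\ (TV)(x)-c-\gamma D .$$
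This holds for every $x$, so $D\le c+\gamma D$. Hence $D\le c/(1-\gamma)$, and
$$(TV)(x)-W(x)<c+\gamma D\le\frac{c}{1-\gamma}. \tag{6}$$
Now (3) follows from $V\le TV$. Likewise, (4) follows from $V^*\le TV^*\le TV+\gamma|V^*-V|_\infty$, which holds by Proposition 1(b) and (1). ■

The bounds in the form stated by SGC are immediate.

**Corollary 4 (SGC, Theorem 12)** *Under the hypotheses of Theorem 3,*
$$V^s_{\pi^A}(x)<V^s_{\tilde\pi^A}(x)+\frac{2(\epsilon+2\delta V_{\max})}{1-\gamma}\quad\text{for all }x\in\mathbb X,$$
*and*
$$|V^*-V^s_{\tilde\pi^A}|_\infty<\gamma\,|V^*-V^s_{\pi^A}|_\infty+\frac{2(\epsilon+2\delta V_{\max})}{1-\gamma}. \tag{7}$$
*In the one boundary case where $\delta=0$ and $\mathbb X$ is infinite, (7) holds with $\le$ in place of $<$.*

**Proof.** The first bound follows from (3). For the second, recall that $V^*\ge V^s_{\tilde\pi^A}$ and take the supremum in (4). The result is strict if $\delta>0$, because then $c<2(\epsilon+2\delta V_{\max})$. It is also strict if $\mathbb X$ is finite, because the supremum is attained. ■

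SGC do not mention the boundary case, and their proof tacitly takes $\delta>0$. The exception is necessary, as the next example shows.

**Example 5** Let the states be the rationals in $(0,1)$, all absorbing. Player B has one action, and A has two, with rewards $0$ and $-x$. The base policy always takes the first action, so $V^s_{\pi^A}=V^*=0$ and the true Q-values are $(0,-x)$.

Fix any $\epsilon\in(0,1/2]$. Let the estimate be exact for $x\ge2\epsilon$, and let it be $\big(-(x+2\epsilon)/4,\,-x/2\big)$ for $x<2\epsilon$. This estimate is bounded by $V_{\max}$ and satisfies (2) with $\delta=0$. Look-ahead takes the second action exactly when $x<2\epsilon$, and then loses $x/(1-\gamma)$. Both sides of (7) therefore equal $2\epsilon/(1-\gamma)$.

### 3.3 Discussion

The individual devices in the proof are known. The $2\epsilon$ comparison for a greedy choice, and the bounding of a worst-state loss in terms of itself, appear in Singh and Yee (1994) and in Bertsekas and Tsitsiklis (1996). A version of (6) occurs near the end of the proof of SGC. Our contribution is to prove (6) first and directly, which makes the other estimates unnecessary.

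Relative to the proof of SGC, this gives the following savings.

1. SGC construct an infinite sequence of value functions, show that it is approximately increasing, sum the errors, and identify its limit. The inequality $D\le c+\gamma D$ replaces all four steps.

2. SGC split an expectation over the event in (2) in three separate calculations. We do so once.

3. We average only entries of the true matrix $Q_V$, never those of the estimate. This removes their hypothesis that $|\boldsymbol Q|_\infty\le V_{\max}$ almost surely, and improves $\epsilon+2\delta V_{\max}$ to $\epsilon+\delta V_{\max}$.

4. Proposition 1 replaces their convergence and fixed-point results. The existence of an equilibrium is used only to give meaning to the $V^*$ in the statement.

The textbook argument for approximate policy iteration is closer to ours. It assumes deterministic errors, but once (5) is supplied it can be adapted to give Theorem 3. Our proof is simpler than that adaptation in two respects.

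1. The textbook argument compares $W$ with a one-step backup twice: once to bound $\sup(V-W)$, and again to carry that bound over to $V^*-W$. Working with $\sup(TV-W)$ takes one comparison.

2. The textbook argument treats $V$, $W$, and $V^*$ as fixed points of Bellman operators. We need only one inequality for each, and obtain it by looking at the first move of the game.

## 4. Conclusions

We derived both parts of the look-ahead approximation theorem from one bound: the security level of the sampled look-ahead policy falls short of the exact look-ahead value by less than $2(\epsilon+\delta V_{\max})/(1-\gamma)$ at every state. The proof covers countable state spaces and arbitrary stationary base policies. It requires no independence between estimates at different states and no smallness of $\epsilon$ or $\delta$. It can replace the original proof wherever SGC invoke the theorem for policy rollout and sparse sampling.

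## Appendix A. Proof of the Basic Proposition

**Proof of Proposition 1.** Separating the first reward from the discounted sum gives, for any policies $\sigma$ and $\tau$,
$$V_{\sigma,\tau}(x)=Q_{\sigma^+,\tau^+}(x,\sigma_0(x),\tau_0(x)). \tag{8}$$

(a) Since $\sigma^+=\sigma$, we have $V_{\sigma^+,\tau^+}\ge U$ for every $\tau$. By (8) and (1),
$$V_{\sigma,\tau}(x)\ge Q_U(x,\sigma(x),\tau_0(x))\ge\min_b Q_U(x,\sigma(x),b).$$
Take the infimum over $\tau$.

(b) In both cases $U=V_{\sigma,\tau}$, where $\tau$ is a best response to $\sigma$. In both cases we also have $V_{\sigma^+,\tau}\le U$, either because $\sigma$ is a best response to $\tau$ or because $\sigma^+=\sigma$. For any action $b$, let $\tau'=\langle b,\tau_0,\tau_1,\dots\rangle$ be the policy that plays $b$ and then starts $\tau$. Since $\tau$ is a best response, (8) and (1) give
$$U(x)\le V_{\sigma,\tau'}(x)=Q_{\sigma^+,\tau}(x,\sigma_0(x),b)\le Q_U(x,\sigma_0(x),b).$$
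Hence $U(x)\le\min_b Q_U(x,\sigma_0(x),b)\le(TU)(x)$. ■
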